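\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{Convergence of sequential Monte Carlo genealogies without random assignment, with applications to order-preserving resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a moment condition under which the genealogy of an interacting particle system converges weakly to a time-rescaled Kingman coalescent. It requires neither that offspring be assigned to parents at random, nor that all pairs of lineages be equally likely to merge given their labels. Under random assignment it yields a necessary and sufficient form of a theorem of Brown, Jenkins, Johansen and Koskela. We verify the condition for strongly mixing sequential Monte Carlo algorithms with heritable fitness and with stratified or systematic resampling as usually implemented, without shuffling. Earlier convergence theorems exclude these algorithms, and their lineages can coalesce more slowly than the offspring counts predict by an arbitrarily large factor.
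\end{abstract}

\section{Introduction}

Large populations with very different rules of reproduction often have the same family tree. After a change of time scale, the ancestry of $n$ sampled individuals is close to the $n$-coalescent of Kingman \cite{Kin}. For neutral exchangeable models this happens exactly when triple mergers are rare compared with pair mergers \cite{Moh98,Moh00}. We study the same question for the non-neutral interacting particle systems (IPSs) used in sequential Monte Carlo (SMC) \cite{CP,DM}.

An SMC algorithm moves its particles at random, weights them, and resamples them according to their weights. Each resampling step ends some lines of descent, so the terminal particles have few ancestors in the distant past. The speed of this loss limits the accuracy of smoothing and variance estimators, and determines the memory needed to store the particle paths \cite{JMR}.

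Building on \cite{KJJS20}, Brown, Jenkins, Johansen and Koskela \cite{BJJK21} gave a condition on the second and third moments of the offspring counts for convergence of finite-dimensional distributions to the coalescent. This was strengthened to weak convergence in \cite{BJJK23}. Both papers assume that offspring are assigned to parents uniformly at random given the counts. A counterexample of Rubenthaler, discussed in \cite{KJJS24}, shows that the form of this assumption needed in the proofs can fail when fitness is heritable. The corrected theorem of Koskela, Jenkins, Johansen and Span\`o \cite[Theorem 1]{KJJS24} allows heritable fitness. Its condition (6) requires instead that, from any fixed particle labels, every pair of lineages be asymptotically equally likely to merge.

Stratified and systematic resampling \cite{Kit,CCF}, in their usual implementation, satisfy neither hypothesis. They preserve the order of the particles. Lineages therefore never cross, and the outer two of three lineages cannot merge without the middle one. The hypotheses fail at every $N$, however well the model mixes. One can shuffle the particles at each step, as suggested in \cite{BJJK21}, but we will see that this changes the genealogy to leading order.

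In this paper we prove a limit theorem which makes no assumption on how offspring are assigned (Theorem \ref{thm:main}). Its condition involves the first three moments of the weighted number of descendants of a set of particles. These moments may be taken over blocks of generations, so that the local rigidity of an order-preserving scheme can average out. Under random assignment the theorem gives a necessary and sufficient condition for convergence (Corollary \ref{cor:ra}), which contains the results of \cite{BJJK21,BJJK23}.

Our main application is to stratified and systematic resampling without shuffling, with heritable fitness (Theorem \ref{thm:smc}). To our knowledge no coalescent limit was known for these algorithms. The time scale is deterministic and differs from that of \cite{BJJK21}. Corollary \ref{cor:scale} exhibits two algorithms whose offspring counts have the same joint law, but whose coalescence times differ by an arbitrarily large factor.

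Several of our tools are established ones. Genealogies are recovered from forward dynamics by the duality between the Wright--Fisher diffusion and the coalescent, in the spirit of \cite{GPW}. Weighting by reproductive value goes back to Fisher (see \cite{BE}), and the corresponding martingale is standard for Feynman--Kac models \cite{DM,BDD}. The sensitivity of both schemes to order was pointed out in \cite{DCM}. The idea of analysing stratified resampling through equidistribution of cumulative weights modulo one is due to Flenghi and Jourdain \cite{FJ}, who treat one resampling step applied to independent, identically distributed particles.

\section{Sequential Monte Carlo}\label{sec:smc}

Time runs forwards from generation $0$ to generation $T=T_N$, and $[N]=\{1,\dots,N\}$. Let $K_t$ be Markov kernels and $g_t$ positive potentials on a measurable space; they may depend on $N$. Particle $i$ of generation $t$ is born in state $\hat X_t^i$ and mutates to $X_t^i$. We set $\hat X_0^i=x_0$ for all $i$, so that $K_0(x_0,\cdot)$ is the initial law. For $t=0,\dots,T-1$ the algorithm performs three steps.
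\begin{enumerate}
\item Draw $X_t^i\sim K_t(\hat X_t^i,\cdot)$ independently for $i\in[N]$.
\item Set $\bar g_t=N^{-1}\sum_i g_t(X_t^i)$, $W_t^i=g_t(X_t^i)/\bar g_t$ and $S_t^i=\sum_{j\le i}W_t^j$, with $S_t^0=0$.
\item Draw $U_t^1,\dots,U_t^N$ uniformly on $[0,1)$, either independently (\emph{stratified resampling}) or all equal (\emph{systematic resampling}). Set $a_t^j=i$ and $\hat X_{t+1}^j=X_t^i$ when $S_t^{i-1}\le j-1+U_t^j<S_t^i$.
\end{enumerate}
Thus $a_t^j$ is the parent of particle $j$ of generation $t+1$. The offspring count $\nu_t^i=|\{j:a_t^j=i\}|$ has conditional mean $W_t^i$ and is at most $W_t^i+2$. The map $j\mapsto a_t^j$ is non-decreasing, so the descendants of a particle in any later generation form an interval. We call this interval its \emph{family}.

For comparison we record the following property of a general IPS. It is \emph{not} a standing assumption here.

\medskip\noindent
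\textbf{Random assignment:} Given the offspring counts of all generations, the maps $a_t$ are independent, and each is uniform among the maps with the prescribed counts.
\medskip

The standing assumption of \cite{BJJK21} is phrased one generation at a time, but the transition formula used in its proof relies on this joint form; see \cite[Section 1]{KJJS24}.

\section{A limit theorem for genealogies without random assignment}

In this section an IPS is any sequence of random parent maps $a_0,\dots,a_{T-1}:[N]\to[N]$, with a filtration $(\G_t)$ such that $a_t$ is $\G_{t+1}$-measurable. We write $\E_t=\E[\,\cdot\mid\G_t]$. Sample $n$ particles of generation $T$ uniformly without replacement, and let $G_r^{(n,N)}$ be the partition of $[n]$ which groups them by their ancestors in generation $T-r$.

\begin{definition}
The \emph{$n$-coalescent} $(\Pi_u)_{u\ge0}$ is the Markov process on partitions of $[n]$ which starts from singletons and in which each pair of blocks merges at rate one.
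\end{definition}

Our condition involves three ingredients, which may be chosen freely for each $N$.

The first is a sequence of \emph{masses}. These are $\G_t$-measurable probability vectors $\pi_t$ on $[N]$ such that $\pi_T$ is uniform and $\max_{t,i}\pi_t(i)\le\bar\pi_N$ for a deterministic sequence $\bar\pi_N\to0$.

The second is a sequence of deterministic \emph{rates} $c_N(t)\ge0$ with $\sum_{t=0}^{T-1}c_N(t)\to\infty$. They define the time scale
\begin{equation}\label{eq:tau}
\tau_N(u)=\min\Big\{r\ge1:\sum_{q=1}^r c_N(T-q)>u\Big\},
\end{equation}
with $\tau_N(u)=T$ if there is no such $r$.

The third is a sequence of deterministic \emph{checkpoints} $T=t_0>t_1>\cdots$, ending at $0$. Put $\gamma_k=\sum_{t_k\le t<t_{k-1}}c_N(t)$ and $k_N(u)=\min\{k:\gamma_1+\dots+\gamma_k>u\}$.

For a set $A\subset[N]$ in generation $t_k$, with set of descendants $A'$ in generation $t_{k-1}$, let $\Delta_k(A)=\pi_{t_{k-1}}(A')-\pi_{t_k}(A)$. Define
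\begin{equation}\label{eq:ek}
e_k=\max_{A\subset[N]}\Big\{\big|\E_{t_k}\Delta_k(A)\big|+\big|\E_{t_k}\Delta_k(A)^2-\gamma_k\pi_{t_k}(A)(1-\pi_{t_k}(A))\big|+\E_{t_k}|\Delta_k(A)|^3\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that masses, rates and checkpoints can be chosen so that, for every $u>0$,
\begin{equation}\label{eq:cond}
\lim_{N\to\infty}\sum_{k=1}^{k_N(u)}\big(\E e_k+\gamma_k^2\big)=0 .
\end{equation}
Then, for every $n$, the process $(G^{(n,N)}_{\tau_N(u)})_{u\ge0}$ converges weakly to the $n$-coalescent in the Skorokhod $J_1$ topology.
\end{theorem}

\begin{proof}[Proof outline]
We give the particles inherited colours. Lemma \ref{lem:wf} shows that the masses of the colours have the moments of a Wright--Fisher diffusion. Colouring at random at several checkpoints then identifies the finite-dimensional distributions of the genealogy. Lemma \ref{lem:path} turns these into weak convergence. The details are in Section \ref{sec:proof}.
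\end{proof}

For a finite set $\mathcal C$ of colours, let $\mathcal P$ be the finite-dimensional space of polynomials of degree at most $n$ in $(x_\alpha)_{\alpha\in\mathcal C}$, with any norm. The operator
\[
\A=\frac12\sum_{\alpha,\beta}x_\alpha(1_{\{\alpha=\beta\}}-x_\beta)\,\partial_\alpha\partial_\beta
\]
maps $\mathcal P$ to itself.

\begin{lemma}\label{lem:wf}
Assume \eqref{eq:cond}, and fix $u>0$ and $p\in\mathcal P$. Let $0\le j\le k\le k_N(u)$. Colour generation $t_k$ in a $\G_{t_k}$-measurable way, let colours be inherited, and let $x_l$ be the vector of $\pi_{t_l}$-masses of the colours. Then, uniformly in $j$, $k$ and the colouring,
\[
\E\big|\E_{t_k}p(x_j)-e^{(\gamma_{j+1}+\dots+\gamma_k)\A}p(x_k)\big|\to0 .
\]
\end{lemma}

\begin{proof}
For disjoint $A$ and $B$ we have $2\Delta_l(A)\Delta_l(B)=\Delta_l(A\cup B)^2-\Delta_l(A)^2-\Delta_l(B)^2$. Hence
\[
\big|\E_{t_l}[\Delta_l(A)\Delta_l(B)]+\gamma_l\pi_{t_l}(A)\pi_{t_l}(B)\big|\le\tfrac32e_l .
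\]
For $\tilde p\in\mathcal P$, Taylor's formula therefore shows that $\E_{t_l}\tilde p(x_{l-1})$ differs from $(\tilde p+\gamma_l\A\tilde p)(x_l)$ by at most $C\|\tilde p\|e_l$. For large $N$ we have $\gamma_1+\dots+\gamma_k\le u+1$, and so
\[
\big|\E_{t_l}\tilde p(x_{l-1})-e^{\gamma_l\A}\tilde p(x_l)\big|\le C\|\tilde p\|(e_l+\gamma_l^2).
\]
Apply this to $\tilde p=e^{(\gamma_{j+1}+\dots+\gamma_{l-1})\A}p$, whose norm is bounded, and sum over $j<l\le k$.
\end{proof}

\begin{lemma}\label{lem:path}
Consider right-continuous processes on partitions of $[n]$ which change only by merging blocks. If their finite-dimensional distributions at positive times converge to those of $\Pi$, then they converge weakly to $\Pi$ in the $J_1$ topology.
\end{lemma}

\begin{proof}
Such a process is determined by its pairwise merger times, and their joint distribution function converges. By Skorokhod's representation we may assume that the merger times converge almost surely. The limits take exactly $n-1$ distinct positive values, whereas each process has at most $n-1$ distinct finite merger times. For large $N$ the ties and the ordering of these times thus agree with those in the limit. The jump chains then coincide and the jump times converge.
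\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
Fix $0=u_0<u_1<\dots<u_\ell$. For $j\in[\ell]$ let $s_j$ be either of the checkpoints $t_{k_N(u_j)}$ and $t_{k_N(u_j)-1}$. By \eqref{eq:cond}, $\sum_{t\ge s_j}c_N(t)\to u_j$. We first show that the partitions $G^{(n,N)}_{T-s_j}$ converge jointly in law to $(\Pi_{u_j})_{j\in[\ell]}$. We may sample with replacement, at a cost of $O(n^2/N)$.

Fix an integer $q$. Give each particle in generations $s_1,\dots,s_\ell$ an independent uniform mark in $[q]$, and include the marks of generation $s_j$ in $\G_t$ for $t\ge s_j$. This does not change the $e_k$. The colour of a particle is the list of marks on its ancestral line. Let $y_j$ and $y_j^+$ be the vectors of colour masses in generation $s_j$ before and after its marks are added. With $\upsilon$ the uniform law on $[q]$, independence of the marks gives
\begin{equation}\label{eq:marks}
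\E|y_j^+-y_j\otimes\upsilon|^2\le\E\sum_i\pi_{s_j}(i)^2\le\bar\pi_N .
\end{equation}

The probability that the sample has colours $\alpha=(\alpha_1,\dots,\alpha_n)$ is the expectation of $p_\alpha(x)=\prod_ix_{\alpha_i}$, evaluated at the colour masses of generation $T$. Apply Lemma \ref{lem:wf} and \eqref{eq:marks} alternately, $\ell$ times each. This shows that the probability converges to $p^{(\ell)}(1)$, where
\[
p^{(0)}=p_\alpha,\qquad p^{(j)}(y)=\big(e^{(u_j-u_{j-1})\A}p^{(j-1)}\big)(y\otimes\upsilon).
\]
Direct differentiation gives
\[
\A p_\alpha=\sum_{i<i'}\big(1_{\{\alpha_i=\alpha_{i'}\}}\,p_{\alpha\setminus i'}-p_\alpha\big),
\]
where $\alpha\setminus i'$ omits the $i'$th entry. Consequently $e^{u\A}p_\alpha(x)$ is the probability of obtaining $\alpha$ when the blocks of $\Pi_u$ are coloured independently according to $x$. By the Markov property of $\Pi$, $p^{(\ell)}(1)$ is the probability of obtaining $\alpha$ when every block of every $\Pi_{u_j}$ receives an independent uniform mark.

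In both models, the partitions by marks equal the ancestral partitions except with probability at most $\ell n^2/q$. Letting $q\to\infty$ proves the claim.

Finally, $G^{(n,N)}_{\tau_N(u_j)}$ lies between the partitions given by the two choices of $s_j$. These are nested and have the same limiting mean number of blocks, so they coincide with probability tending to one. Lemma \ref{lem:path} completes the proof.
\end{proof}

\section{Applications}

\subsection{Systems with random assignment}

As in \cite{BJJK21}, let the system have an infinite past, and label its generations by $t\le T=0$. With $(x)_k$ denoting a falling factorial, put
\begin{equation}\label{eq:cd}
c_N(t)=\frac1{(N)_2}\sum_i(\nu_t^i)_2,\qquad d_N(t)=\frac1{(N)_3}\sum_i(\nu_t^i)_3 .
\end{equation}
Then \eqref{eq:tau} is the right-continuous version of the random time scale of \cite{BJJK21}.

\begin{corollary}\label{cor:ra}
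Assume random assignment, and that $\sum_tc_N(t)=\infty$ almost surely for large $N$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_{r=1}^{\tau_N(u)}d_N(-r)\to0$ in probability for every $u>0$.
\item[(ii)] For every $n$, $(G^{(n,N)}_{\tau_N(u)})_{u\ge0}$ converges weakly to the $n$-coalescent.
\item[(iii)] The finite-dimensional distributions of $(G^{(3,N)}_{\tau_N(u)})_{u\ge0}$ converge to those of the $3$-coalescent.
\end{enumerate}
\end{corollary}

\begin{remark}
Let $\mathcal F_r$ be generated by the counts $\nu_{-1},\dots,\nu_{-r}$. The hypothesis of \cite{BJJK21,BJJK23} is that $\E[d_N(-r)\mid\mathcal F_{r-1}]\le b_N\E[c_N(-r)\mid\mathcal F_{r-1}]$ almost surely for all $r$, with $b_N\to0$. Since $\{r\le\tau_N(u)\}\in\mathcal F_{r-1}$, this bounds the mean of the sum in (i) by $b_N(u+1)$. Condition (i) is strictly weaker, as it is unaffected by changing the counts on an event of vanishing probability.
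\end{remark}

\begin{proof}
Write $c$ and $d$ for the quantities \eqref{eq:cd} in one generation. Jensen's inequality for the distribution $(\nu^i/N)_{i\in[N]}$ gives
\begin{equation}\label{eq:c2}
c^2\le d+c/(N-2).
\end{equation}

Assume (i). By passing to almost surely convergent subsequences and conditioning on the counts, it suffices to treat deterministic counts. Discard the generations before $-\tau_N(N)$. Relabel every generation by an independent uniform permutation, which preserves the law of the sample genealogy. The parent maps remain independent, and each count vector is now uniformly permuted.

Take the natural filtration, uniform masses, and a checkpoint in every generation. Then $N\Delta_k(A)$ is the sum of $|A|$ draws without replacement from the numbers $\nu^i-1$. Since $\sum_i(\nu^i-1)^2=(N)_2c$, we find that $\Delta_k(A)$ has mean zero and variance exactly $cx(1-x)$, where $x=|A|/N$.

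Sampling with replacement can only increase the mean of a convex function of the sum \cite[Theorem 4]{Hoe}. For independent centred variables, Rosenthal's inequality \cite{Ros} states that $\E|\sum Y_i|^3\le C\{(\sum\E Y_i^2)^{3/2}+\sum\E|Y_i|^3\}$. Together with $|\nu-1|^3\le(\nu)_3+(\nu-1)^2$, these give
\[
e_k\le C(c^{3/2}+d+c/N).
\]
Over the last $\tau_N(u)$ generations $\sum c\le u+1$. Hence $\sum c^2\to0$ by \eqref{eq:c2}, and $\sum c^{3/2}\to0$ by Cauchy--Schwarz. So \eqref{eq:cond} holds and (ii) follows. Clearly (ii) implies (iii).

Assume (iii). Let $B_N$ be the event that the three lineages pass from three blocks to one in a single step, within $\tau_N(u)$ generations. Dividing $[0,u]$ into $\ell$ equal intervals shows that $\limsup_N\Prob[B_N]\le\ell\,O(u^2/\ell^2)$. Thus $\Prob[B_N]\to0$.

Given the counts, three distinct lineages all merge in one step with probability $d$, and remain distinct with probability at least $1-3c$. Let $r^*$ be the first $r$ with $c_N(-r)>1/6$, or $\tau_N(u)$ if that is smaller. Using $1-3c\ge e^{-6c}$ for $c\le1/6$, and then \eqref{eq:c2}, we obtain for large $N$
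\[
\Prob[B_N\mid\text{counts}]\ge e^{-6u}\sum_{r\le r^*}d_N(-r)\ge e^{-6u}\min\Big\{\sum_{r\le\tau_N(u)}d_N(-r),\ \frac1{72}\Big\}.
\]
This proves (i).
\end{proof}

\subsection{Stratified and systematic resampling without shuffling}

We return to the algorithm of Section \ref{sec:smc}. Suppose that there are constants $a\ge1$ and $\varepsilon\in(0,1)$, and probability measures $\mu_t$, such that for all $N$, $t$ and $x$,
\begin{equation}\label{eq:mix}
a^{-1}\le g_t(x)\le a,\qquad\varepsilon\mu_t\le K_t(x,\cdot)\le\varepsilon^{-1}\mu_t,\qquad\Var_{\mu_t}(g_t)\ge\varepsilon .
\end{equation}
The first two bounds are the usual strong mixing condition. The third excludes constant potentials, under which no lineages would merge. For systematic resampling only, we also assume the Cram\'er condition
\begin{equation}\label{eq:cramer}
|\mu_t(e^{\ii\theta g_t})|\le1-\varepsilon\qquad\text{for all }\theta\ge2\pi/a .
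\end{equation}
For a time-homogeneous model, \eqref{eq:cramer} holds for some $\varepsilon$ whenever the law of $g$ under $\mu$ has an absolutely continuous component. It excludes finite state spaces, which are allowed for stratified resampling.

Starting from $\eta_0=\delta_{x_0}$, define the Feynman--Kac quantities
\[
\lambda_t=\eta_t(K_tg_t),\qquad L_t\varphi=K_t(g_t\varphi)/\lambda_t,\qquad\eta_{t+1}=\eta_tL_t,\qquad L_{s,t}=L_s\cdots L_{t-1}.
\]
The function $f_t=L_{t,T}1$ is the reproductive value of a particle born in generation $t$. Put
\begin{equation}\label{eq:clock}
M_t=\frac1N\sum_if_t(\hat X_t^i),\qquad r_t=\frac{\bar g_t}{\lambda_t},\qquad D_t=r_tM_{t+1}-M_t,\qquad c_N(t)=\E D_t^2 .
\end{equation}
From now on $C,c>0$ denote constants depending only on $a$ and $\varepsilon$, and subscripts indicate further dependence.

\begin{theorem}\label{thm:smc}
Consider stratified resampling under \eqref{eq:mix}, or systematic resampling under \eqref{eq:mix} and \eqref{eq:cramer}. The rates \eqref{eq:clock} satisfy $c_N(t)\le C/N$ and $c_N(t)+c_N(t+1)\ge c/N$. If $T_N/N\to\infty$ then, for every $n$, $(G^{(n,N)}_{\tau_N(u)})_{u\ge0}$ converges weakly to the $n$-coalescent in the $J_1$ topology.
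\end{theorem}

\begin{remark}
Since $M_0=M_T=1$, we have $\prod_t\bar g_t/\prod_t\lambda_t=\prod_t(1+D_t/M_t)$. Coalescent time is therefore measured by the martingale increments of the marginal likelihood estimator. Equation \eqref{eq:local} below expresses $Nc_N(t)$ asymptotically through a process that does not involve the population size.
\end{remark}

When proposals are independent of the parent the time scale is explicit. Write $\{x\}$ for the fractional part of $x$.

\begin{corollary}\label{cor:scale}
In the setting of Theorem \ref{thm:smc}, let $K_t(x,\cdot)=\mu$ and $g_t=g$ for all $N$, $t$ and $x$. With $X\sim\mu$ and $W=g(X)/\mu(g)$, put
\[
\sigma^2=\Var W,\qquad\tilde\sigma^2=\Var W+\E\big[\{W\}(1-\{W\})\big].
\]
For both schemes, $(G^{(n,N)}_{\lfloor uN/\sigma^2\rfloor})_{u\ge0}$ converges to the $n$-coalescent. If systematic resampling is followed by a uniform permutation of the offspring, then the joint law of the offspring counts is unchanged, but the process which converges to the $n$-coalescent is $(G^{(n,N)}_{\lfloor uN/\tilde\sigma^2\rfloor})_{u\ge0}$.
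\end{corollary}

The proof is in Appendix \ref{app:scale}. If $W$ is uniform on $[1-\delta,1+\delta]$ with $\delta<1$, then $\sigma^2=\delta^2/3$ and $\tilde\sigma^2=\delta/2$, so shuffling speeds up coalescence by the factor $3/(2\delta)$. The reason is that the rounding errors $\nu_t^i-W_t^i$ sum to at most $2$ in absolute value over any interval. They cancel within a family unless shuffling scatters it.

We now prove Theorem \ref{thm:smc}. Let $\G_t$ be generated by the iterations $0,\dots,t-1$ of the algorithm, so that it determines $\hat X_t$ but not $X_t$. For a set $A$ in generation $s$, write $A_t$ for its descendants in generation $t$. Let
\[
m_t^A(\varphi)=\frac1N\sum_{i\in A}\varphi(\hat X_t^i),\qquad m_t=m_t^{[N]},\qquad\pi_t(A)=\frac{m_t^A(f_t)}{M_t}.
\]

We use two standard consequences of strong mixing \cite{DM}, in which $\|\cdot\|$ is the supremum norm:
\begin{equation}\label{eq:stab}
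\varepsilon^2\le L_{s,t}1\le\varepsilon^{-2},\qquad\|L_{s,t}\varphi-\eta_t(\varphi)f_s\|\le C(1-\varepsilon^2)^{t-s}\|\varphi\| .
\end{equation}
The first holds because $L_{s,t}1$ has $\eta_s$-mean one and varies by a factor of at most $\varepsilon^{-2}$. For the second, note that $\varphi\mapsto L_{s,t}\varphi/L_{s,t}1$ is a product of $t-s$ Markov kernels, proportional to $K_q(x,dy)g_q(y)L_{q+1,t}1(y)$. Each dominates $\varepsilon^2$ times a probability measure not depending on $x$. So this ratio is within $2(1-\varepsilon^2)^{t-s}\|\varphi\|$ of $\eta_t(\varphi)$, which is an average of its values. Taking $\varphi=f_t$ allows us to replace $L_{s,t}1$ by $f_s$.

In particular $c/N\le\pi_t(i)\le C/N$, and $\pi_T$ is uniform, so the $\pi_t$ are valid masses.

Set $\delta_t^i(\varphi)=r_t\nu_t^i\varphi(X_t^i)-L_t\varphi(\hat X_t^i)$. For a set $A$ in generation $t$,
\begin{equation}\label{eq:step}
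r_t\,m_{t+1}^{A_{t+1}}(\varphi)=m_t^A(L_t\varphi)+\frac1N\sum_{i\in A}\delta_t^i(\varphi).
\end{equation}
Let $|i-j|_N$ be the distance between $i$ and $j$ modulo $N$. The next lemma is proved in Appendix \ref{app:corr}.

\begin{lemma}\label{lem:corr}
For bounded $\varphi$ and $A\subset[N]$, the variables $\delta^i=\delta_t^i(\varphi)$ satisfy $\E_t\delta^i=0$ and
\begin{enumerate}
\item[(a)] $|\E_t[\delta^i\delta^j]|\le C\|\varphi\|^2e^{-c|i-j|_N}$;
\item[(b)] $\E_t(\sum_{i\in A}\delta^i)^4\le C\|\varphi\|^4|A|^2$;
\item[(c)] $\E_t(\sum_{i\in A}\delta^i)^2\ge\varepsilon|A|\Var_{\mu_t}(g_t\varphi/\lambda_t)$.
\end{enumerate}
\end{lemma}

Let $h_t=g_tf_{t+1}/\lambda_t$ and $\beta_t=\varepsilon\Var_{\mu_t}(h_t)$, and write $\sd_t$ for standard deviation under $\mu_t$. Because $f_{t+1}=K_{t+1}h_{t+1}$, this function is uniformly within $\varepsilon^{-1}\sd_{t+1}(h_{t+1})$ of the constant $\mu_{t+1}(h_{t+1})\ge c$. Hence $\sd_t(h_t)\ge c\,\sd_t(g_t)-C\sd_{t+1}(h_{t+1})$, which gives
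\begin{equation}\label{eq:beta}
\beta_t+\beta_{t+1}\ge c,\qquad0\le t\le T-2 .
\end{equation}

Put $D_t(A)=N^{-1}\sum_{i\in A}\delta_t^i(f_{t+1})$, so that $D_t=D_t([N])$. Lemma \ref{lem:corr} and \eqref{eq:beta} prove the bounds on $c_N(t)$ stated in the theorem. By \eqref{eq:step}, the mass $z_t=\pi_t(A_t)$ evolves according to
\begin{equation}\label{eq:z}
z_{t+1}-z_t=\frac{B_t}{M_t+D_t}=\frac{B_t}{M_t}-\frac{B_tD_t}{M_t^2}+O(|B_t|D_t^2),\qquad B_t=D_t(A_t)-z_tD_t .
\end{equation}
Here both $M_t$ and $M_t+D_t=r_tM_{t+1}$ lie in $[c,C]$.

\begin{lemma}\label{lem:lln}
For $t=s+\ell$, $\|\varphi\|\le1$ and any set $A$ in generation $s$,
\[
\E_s\big|m_t^{A_t}(\varphi)/M_t-\pi_s(A)\eta_t(\varphi)\big|\le C(1-\varepsilon^2)^\ell+C_\ell N^{-1/2}.
\]
Moreover, $\E|m_t(\varphi)-\eta_t(\varphi)|$, $\E|M_t-1|$ and $\E|r_t-1|$ tend to zero uniformly in $t$ and $\varphi$.
\end{lemma}

\begin{proof}
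Let $R=r_s\cdots r_{t-1}\in[a^{-2\ell},a^{2\ell}]$. Iterating \eqref{eq:step} and using Lemma \ref{lem:corr}(b) gives
\[
\E_s\big|R\,m_t^{A_t}(\varphi)-m_s^A(L_{s,t}\varphi)\big|\le C_\ell N^{-1/2},\qquad\E_s|RM_t-M_s|\le C_\ell N^{-1/2}.
\]
Taking the ratio and applying \eqref{eq:stab} proves the first claim.

If $s=0$ and $A=[N]$, the geometric term is absent because $m_0=\eta_0$. Take $A=[N]$ and $s=\max(t-\ell,0)$, and let $N\to\infty$ followed by $\ell\to\infty$. Then $m_t(\varphi)/M_t-\eta_t(\varphi)\to0$ in mean, uniformly. The case $\varphi=1$ gives $M_t\to1$, and hence the statement about $m_t$. Finally, given $\G_t$, $\bar g_t$ has mean $m_t(K_tg_t)$ and variance at most $a^2/N$.
\end{proof}

Let $J_{s,t}$ be the number of particles of generation $s$ with descendants in generation $t$. The next lemma is proved in Appendix \ref{app:anc}.

\begin{lemma}\label{lem:anc}
$\E_sJ_{s,s+\ell}\le C(1+N/\ell)$ for $1\le\ell\le T-s$.
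\end{lemma}

To describe one family, we let it evolve in isolation. Its state is a finite word $y=(\hat x_1,\dots,\hat x_b)$, and we write $f_t(y)=\sum_jf_t(\hat x_j)$. Define a Markov kernel $P_t$ on words as follows.
\begin{enumerate}
\item Draw $x_j\sim K_t(\hat x_j,\cdot)$ independently.
\item Starting from an independent uniform point of $[0,1)$, lay down consecutive intervals of lengths $g_t(x_j)/\lambda_t$.
\item Repeat $x_j$ once for each point of $\{k+U_k:k\in\mathbb Z\}$ in its interval. The uniform variables $U_k$ are independent or all equal, according to the scheme.
\end{enumerate}
For this chain $(Y_q)_{q\ge s}$, started from the one-letter word $x$ in generation $s$, put
\[
v_{s,t}(x)=\E\big[(f_{t+1}(Y_{t+1})-f_t(Y_t))^2\big]\le C_{t-s}.
\]
In the particle system, let $V_{s,t}^i=ND_t(\{i\}_t)$ be the contribution of the family of particle $i$ of generation $s$. Appendix \ref{app:fam} shows that most families behave as if they were isolated, in the following sense.

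\begin{lemma}\label{lem:fam}
For fixed $p$, uniformly in $s$ and with $t=s+p<T$,
\[
\frac1N\sum_i\E\big|\E_s(V_{s,t}^i)^2-v_{s,t}(\hat X_s^i)\big|\to0 .
\]
\end{lemma}

We can now identify the covariance of the descendants of any two sets.

\begin{lemma}\label{lem:cov}
Let $\epsilon_{s,t}=\max_{A,B}|\E_s[D_t(A_t)D_t(B_t)]-c_N(t)\pi_s(A\cap B)|$, where $A$ and $B$ range over sets in generation $s$. Then
\[
\kappa_\ell:=\limsup_{N\to\infty}\ \sup_s\ N\,\E\,\epsilon_{s,s+\ell}
\]
is bounded, and $\kappa_\ell\to0$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
Boundedness follows from Lemma \ref{lem:corr}. Fix $1\le p\le\ell$, and put $t=s+\ell$ and $q=t-p$. Expand $N^2\E_t[D_t(A_t)D_t(B_t)]$ as a sum over pairs of particles of generation $t$, and group the particles by their ancestors in generation $q$.

These families are intervals. For each $d$, at most $2dJ_{q,t}$ ordered pairs at distance $d$ modulo $N$ therefore lie in different families. By Lemma \ref{lem:corr}(a), all such pairs together contribute at most $CJ_{q,t}$ in absolute value. The pairs within families contribute $\sum_{i\in(A\cap B)_q}\E_t(V_{q,t}^i)^2$. Lemmata \ref{lem:anc} and \ref{lem:fam} now give
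\begin{equation}\label{eq:cov}
\limsup_{N\to\infty}\ \sup_s\ \E\max_{A,B}\Big|N\E_q[D_t(A_t)D_t(B_t)]-m_q^{(A\cap B)_q}(v_{q,t})\Big|\le\frac Cp .
\end{equation}
Taking $A=B=[N]$ and $s=q$, and using Lemma \ref{lem:lln}, we obtain
\begin{equation}\label{eq:local}
\limsup_{N\to\infty}\ \sup_{p\le t<T}\big|Nc_N(t)-\eta_{t-p}(v_{t-p,t})\big|\le C/p .
\end{equation}
By Lemma \ref{lem:lln} again, uniformly in $A$ and $B$,
\[
\big|\E_sm_q^{(A\cap B)_q}(v_{q,t})-\pi_s(A\cap B)\eta_q(v_{q,t})\big|\le C_p\big\{(1-\varepsilon^2)^{\ell-p}+C_\ell N^{-1/2}+\E_s|M_q-1|\big\}.
\]
Combining this with \eqref{eq:cov} and \eqref{eq:local} gives $\kappa_\ell\le C/p+C_p(1-\varepsilon^2)^{\ell-p}$. Let $\ell\to\infty$ and then $p\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smc}]
Fix $\ell$, and let $e(s,\ell)$ be the quantity \eqref{eq:ek} for the block of generations from $s$ to $s+\ell$. For a set $A$ in generation $s$, write $z=\pi_s(A)$ and $z_t=\pi_t(A_t)$.

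By Lemma \ref{lem:corr}(b), the conditional $L^4$ norms of $D_t(A_t)$, $D_t$ and $z_{t+1}-z_t$ given $\G_t$ are at most $CN^{-1/2}$. Hence \eqref{eq:z} yields
\[
\E_t[z_{t+1}-z_t]=-\frac{\E_t[B_tD_t]}{M_t^2}+O(N^{-3/2}),\qquad\E_t(z_{t+1}-z_t)^2=\frac{\E_tB_t^2}{M_t^2}+O(N^{-3/2}).
\]
Apply $\E_s$, and replace $M_t$ by $1$ and $B_t$ by $B_t'=D_t(A_t)-zD_t$. This costs at most $CN^{-1}\E_s|M_t-1|+C\ell N^{-3/2}$. By the definition of $\epsilon_{s,t}$,
\[
|\E_s[B_t'D_t]|\le2\epsilon_{s,t},\qquad|\E_s(B_t')^2-c_N(t)z(1-z)|\le4\epsilon_{s,t}.
\]
When we expand $(z_{s+\ell}-z)^2$, each cross term $\E_s[(z_t-z)\E_t[z_{t+1}-z_t]]$ is $O(\ell N^{-3/2})$. Also $\E_s|z_{s+\ell}-z|^3\le C\ell^3N^{-3/2}$. All these bounds are uniform in $A$, so
\[
e(s,\ell)\le C\sum_{t=s}^{s+\ell-1}\big(\epsilon_{s,t}+N^{-1}\E_s|M_t-1|\big)+C\ell^3N^{-3/2}.
\]
By Lemmata \ref{lem:lln} and \ref{lem:cov},
\[
\limsup_{N\to\infty}\ \sup_s\ N\,\E\,e(s,\ell)\le C\sum_{j<\ell}\kappa_j=o(\ell).
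\]
We can therefore choose $\ell_N\to\infty$ so slowly that $\ell_N=o(N)$ and $\sup_s\E\,e(s,\ell_N)=o(\ell_N/N)$.

Place checkpoints $\ell_N$ generations apart, starting from $T$. Every complete block has $c\ell_N/N\le\gamma_k\le C\ell_N/N$, and $\sum_tc_N(t)\to\infty$ because $T_N/N\to\infty$. Thus $k_N(u)\le C(u+1)N/\ell_N$, and \eqref{eq:cond} holds. Theorem \ref{thm:main} gives the result.
\end{proof}

\appendix

\section{Comparison of time scales with and without shuffling}\label{app:scale}

\begin{proof}[Proof of Corollary \ref{cor:scale}]
Here $f_t=1$, so $D_t=\bar g_t/\mu(g)-1$ and $c_N(t)=\sigma^2/N$. Theorem \ref{thm:smc} gives the first claim.

The states in each generation are independent draws from $\mu$ regardless of parentage. Shuffling therefore leaves the joint law of the counts unchanged. The shuffled system has independent, identically distributed generations and satisfies random assignment. We extend it to an infinite past and use the rates \eqref{eq:cd}. Since $\nu_t^i\le a^2+2$, we have $c_N(t)\le C/N$ and $d_N(t)\le Cc_N(t)/N$, so condition (i) of Corollary \ref{cor:ra} holds.

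Systematic resampling rounds $w=W_t^i$ to a neighbouring integer without bias, so the conditional mean of $(\nu_t^i)_2$ is $w^2-w+\{w\}(1-\{w\})$. This is continuous in $w$, and $\bar g_t\to\mu(g)$ in probability. Hence $N\E c_N(t)\to\tilde\sigma^2$, and the law of large numbers gives $\tau_N(u)/N\to u/\tilde\sigma^2$ in probability. Corollary \ref{cor:ra}, monotonicity of the genealogy and Lemma \ref{lem:path} give the second claim.
\end{proof}

\section{Decay of correlations between offspring counts}\label{app:corr}

\begin{proof}[Proof of Lemma \ref{lem:corr}]
Take $\|\varphi\|\le1$, condition on $\G_t$ and drop the subscript $t$. Write $\delta^i=\xi^i+\zeta^i$, where
\[
\xi^i=g(X^i)\varphi(X^i)/\lambda-L\varphi(\hat X^i),\qquad\zeta^i=r(\nu^i-W^i)\varphi(X^i).
\]
All these variables are bounded by $C$. The $\xi^i$ are independent and centred. The $\zeta^i$ are centred given $X$, and hence uncorrelated with the $\xi^j$. Since $K(x,\cdot)\ge\varepsilon\mu$, we have $\Var\xi^i\ge\varepsilon\Var_\mu(g\varphi/\lambda)$, which proves (c).

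We claim that if $i$ is at distance at least $d$, modulo $N$, from each of $j_1,\dots,j_p$, where $1\le p\le3$, then
\begin{equation}\label{eq:iso}
|\E[\zeta^i\zeta^{j_1}\cdots\zeta^{j_p}]|\le Ce^{-cd}.
\end{equation}
The case $p=1$ gives (a). For (b), at most $C|A|^2(d+1)^3$ quadruples in $A^4$ have every entry within distance $d$ of another entry. Grouping quadruples by the least such $d$ and applying \eqref{eq:iso} gives $\E(\sum_A\zeta^i)^4\le C|A|^2$. The same bound holds for the $\xi^i$ by independence.

It remains to prove \eqref{eq:iso}, and we may assume $d\ge a^2+1$. Consider first stratified resampling. Since every weight is at least $a^{-2}$, no stratum $[k,k+1)$ meets both $[S^{i-1},S^i)$ and the corresponding interval of some $j_l$. Given $X$, the variable $\zeta^i$ is then centred and independent of the other factors, so the expectation vanishes.

Now consider systematic resampling with common uniform variable $U$. Define the offsets $O^j=S^{j-1}-U\bmod1$. Then $\nu^j-W^j$ is the indicator that $O^j$ lies in an arc of length $\{W^j\}$ determined by $W^j$, minus the length of that arc. Since $S^N=N$, we have $O^{j+1}=O^j+W^j\bmod1$ for all $j$ modulo $N$. The offset $O=O^{i-d+1}$ is uniform and independent of the states.

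We randomise $O^i$ by swapping states on the two sides of $i$. Generate each $X^j$ by tossing a coin with success probability $\varepsilon$, drawing from $\mu$ on success and from the residual kernel otherwise. For $1\le l<d$, take independent $Y_l,Y_l'\sim\mu$ and an independent fair sign. If the coins at $i-l$ and $i+l$ both succeed, assign $Y_l$ and $Y_l'$ to these two particles in the order given by the sign, and set $Z_l=g(Y_l)-g(Y_l')$. Otherwise set $Z_l=0$. The $Z_l$ are independent and identically distributed.

Let $\mathcal H$ be generated by $O$ and by all the variables used to generate the states, except the signs. The signs affect neither $\bar g$ nor the total weight of the particles $i-d+1,\dots,i+d-1$. Hence $X^i$, $W^i$, $r$ and $\zeta^{j_1},\dots,\zeta^{j_p}$ are $\mathcal H$-measurable. On the other hand, $O^i$ is an $\mathcal H$-measurable variable plus $\sum_l\pm Z_l/(2\bar g)$. For integers $k\ge1$,
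\begin{equation}\label{eq:cos}
\big|\E[e^{2\pi\ii kO^i}\mid\mathcal H]\big|=\prod_l|\cos(\pi kZ_l/\bar g)|\le\exp\Big(-\frac12\sum_l\sin^2(\pi kZ_l/\bar g)\Big).
\end{equation}
By \eqref{eq:cramer}, for $\theta\ge1/a$,
\[
\E\sin^2(\pi\theta Z_1)=\tfrac12\varepsilon^2\big(1-|\mu(e^{2\pi\ii\theta g})|^2\big)\ge\varepsilon^3/2 .
\]
The map $\theta\mapsto\sin^2(\pi\theta Z_l)$ is $\pi a$-Lipschitz. Apply Hoeffding's inequality at each point of a sufficiently fine net of $Ck$ points in $[k/a,ka]$. Except with probability $Cke^{-cd}$, we get $\sum_l\sin^2(\pi\theta Z_l)\ge\varepsilon^3(d-1)/8$ throughout this interval, and in particular at $\theta=k/\bar g$. So \eqref{eq:cos} has mean at most $Cke^{-cd}$.

The Erd\H{o}s--Tur\'an inequality (see \cite[Chapter 2]{KN}) states that a probability measure $Q$ on $\mathbb R/\mathbb Z$, with Fourier coefficients $\hat Q(k)$, satisfies
\[
\sup_{\text{arcs }I}\big|Q(I)-|I|\big|\le C\Big(\frac1H+\sum_{k=1}^H\frac{|\hat Q(k)|}k\Big)
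\]
for every integer $H\ge1$. Applied to the law of $O^i$ given $\mathcal H$, it yields $\E|\E[\zeta^i\mid\mathcal H]|\le C(H^{-1}+He^{-cd})$. Choosing $H=\lceil e^{cd/2}\rceil$ proves \eqref{eq:iso}.
\end{proof}

\section{Bounding the number of ancestors}\label{app:anc}

\begin{proof}[Proof of Lemma \ref{lem:anc}]
Consider a non-empty family $I$ in generation $t$. Let $z$ be its mass and $z'$ the mass of its children, so that $c|I|/N\le z\le C|I|/N$ and $z'\le Cz$. In \eqref{eq:z}, Lemma \ref{lem:corr} gives
\[
|\E_t[B_tD_t]|\le\frac{Cz}N,\qquad\E_t[|B_t|D_t^2]\le\frac{C\sqrt z}{N^{3/2}}\le\frac{Cz}N,\qquad\E_tB_t^2\ge\frac{c\beta_tz-Cz^2}N .
\]
The last bound uses $B_t^2\ge\frac12D_t(I)^2-z^2D_t^2$. Thus $|\E_t[z'-z]|\le Cz/N$ and $\E_t(z'-z)^2\ge(c\beta_tz-Cz^2)/N$. Since $\sqrt{1+x}\le1+x/2-cx^2$ on $[-1,C]$, it follows that
\[
\E_t\sqrt{z'}\le\Big(1+\frac CN\Big)\sqrt z-\frac{c\beta_t}{N\sqrt z}.
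\]

Let $\Phi_t$ be the sum of $\sqrt z$ over the $J_{s,t}$ non-empty families. Their masses sum to one, so $1\le\Phi_t\le J_{s,t}^{1/2}$ and $\sum z^{-1/2}\ge J_{s,t}^{3/2}$. For $t-s<N$, the numbers $y_t=(1+C/N)^{-(t-s)}\E_s\Phi_t$ therefore satisfy
\begin{equation}\label{eq:y}
y_{t+1}\le y_t-\frac{c\beta_t}N\E_sJ_{s,t}^{3/2}\le y_t-\frac{c\beta_t}Ny_t^3 .
\end{equation}
Hence $y_{t+1}^{-2}\ge y_t^{-2}+c\beta_t/N$. By \eqref{eq:beta}, $y_{s+\ell}\le C\sqrt{N/\ell}$ whenever $4\le2\ell\le\min(N,T-s)$.

Now sum the first inequality in \eqref{eq:y} over $s+\ell\le t<s+2\ell$. As $J_{s,t}$ is non-increasing in $t$,
\[
\frac{c\ell}N\,\E_sJ_{s,s+2\ell}^{3/2}\le C\sqrt{N/\ell}.
\]
So $\E_sJ_{s,s+2\ell}\le CN/\ell$. The remaining lags follow from monotonicity and $J_{s,t}\le N$.
\end{proof}

\section{Approximation by isolated families}\label{app:fam}

\begin{proof}[Proof of Lemma \ref{lem:fam}]
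Let $Y_q^i$ be the word of birth states of the family of $i$ in generation $q$. For $q\le t+1$ its length is at most $b=(a^2+2)^{p+1}$. We have $V_{s,t}^i=r_tf_{t+1}(Y_{t+1}^i)-f_t(Y_t^i)$, and by Lemma \ref{lem:lln} we may replace $r_t$ by $1$. By backward induction over $q=t,\dots,s$, it then suffices to prove that
\begin{equation}\label{eq:one}
\frac1N\sum_i\E\Big|\E_qF(Y_q^i,Y_{q+1}^i)-\int P_q(Y_q^i,dy')F(Y_q^i,y')\Big|\to0,
\end{equation}
uniformly in $q$ and in measurable $F$ with $|F|\le1$. Empty families contribute nothing.

Condition on $\G_q$ and $X_q$, and drop the subscript $q$. Suppose a family occupies an interval $I$ with least element $j+1$. Its offspring counts are the numbers of points of $\{k+U_k\}$ in consecutive intervals of lengths $(W^l)_{l\in I}$, starting from $S^j$. These points have unit intensity. Moving the endpoints by a total distance $x$ therefore changes the counts with probability at most $x$.

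Replacing each $W^l$ by $g(X^l)/\lambda$ thus costs at most $Cb^2|r-1|$, whose mean vanishes by Lemma \ref{lem:lln}. After this replacement the conditional mean of $F$ is $H(S^j)$, for a function $H$ determined by $\G_q$ and $X^I=(X^l)_{l\in I}$. This function has period one, is bounded by one and is $2(b+1)$-Lipschitz. By the definition of $P_q$, the integral in \eqref{eq:one} equals $\E_q\int_0^1H$.

For systematic resampling $H$ is constant, so \eqref{eq:one} follows. For stratified resampling, the Fej\'er means of $H$ converge uniformly at a rate depending only on $b$, and their coefficients are bounded by one. It is therefore enough to show, for each integer $k\ne0$ and all $1\le\ell\le N/2$, that
\begin{equation}\label{eq:equi}
\sum_I\E_q\big|\E[e^{2\pi\ii kS^{\min I-1}}\mid\G_q,X^I]\big|\le C_k\big(N\ell^{-1/2}+\ell^2\big),
\end{equation}
where the sum is over non-empty families. Indeed, we may then divide by $N$ and let $N\to\infty$ followed by $\ell\to\infty$.

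At most $\ell$ families contain one of the last $\ell$ indices. For the others we condition further, on all of $X^1,\dots,X^{N-\ell}$. Put
\[
\Sigma_j=\sum_{l\le j}g(X^l),\qquad\Sigma=\Sigma_{N-\ell}\in\Big[\frac N{2a},aN\Big],\qquad\theta_j=\frac{N\Sigma_j}{\Sigma^2}.
\]
For $j\le N-\ell$, expanding the denominator of $S^j=N\Sigma_j/\Sigma_N$ gives
\[
S^j=\frac{N\Sigma_j}\Sigma-\theta_j\sum_{l>N-\ell}g(X^l)+O(\ell^2/N).
\]
The last $\ell$ states are conditionally independent, and each of their laws dominates $\varepsilon\mu$. The conditional mean of $e^{2\pi\ii kS^j}$ thus has modulus at most $\psi(\theta_j)^\ell+C_k\ell^2/N$, where
\[
\psi(\theta)=1-\varepsilon+\varepsilon|\mu(e^{2\pi\ii k\theta g})|\le1-\varepsilon\,\E\sin^2(\pi k\theta Z).
\]
Here $Z=g(Y)-g(Y')$ for independent $Y,Y'\sim\mu$. By \eqref{eq:mix}, $|Z|\le a$ and $\Prob[|Z|\ge\sqrt\varepsilon]\ge\varepsilon/a^2$. Jensen's inequality now gives
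\[
\psi(\theta)^\ell\le\E\big[\exp\{-c\ell\sin^2(\pi k\theta Z)\}\bigm||Z|\ge\sqrt\varepsilon\big].
\]
For fixed $Z$ with $\sqrt\varepsilon\le|Z|\le a$, the exponential is $C_k\ell$-Lipschitz in $\theta$, and its integral over $[0,2a+1]$ is at most $C_k\ell^{-1/2}$. The points $\theta_j$ lie in $[0,2a]$ and are at least $1/(a^3N)$ apart. Comparing the sum with the integral yields
\[
\sum_{j=0}^{N-\ell}\psi(\theta_j)^\ell\le C_k\big(N\ell^{-1/2}+\ell\big).
\]
Distinct families have distinct least elements, so \eqref{eq:equi} follows.
\end{proof}

\end{document}
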